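# On Sparse Canonical Correlation Analysis without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Canonical Correlation Analysis (SCCA) seeks two sparse linear combinations, one from each of two groups of random variables, that are as correlated as possible. Li, Dey, and Xie recast SCCA, with possibly singular covariance matrices, as a subset selection problem and as a mixed-integer semidefinite program (MISDP). This paper proves both reformulations without their Schur complements or Lagrangian duality. The contributions are (i) a short proof of the MISDP reformulation from two elementary inequalities; (ii) a correction of its big-$M$ constant, which is invalid as originally printed, and which we replace by one that is best possible for fixed supports; and (iii) brief proofs of the two accompanying theorems on low-rank SCCA.

## 1 Introduction

Canonical Correlation Analysis (CCA), which goes back to Hotelling [7], measures the linear dependence between two groups of random variables. Its sparse version limits how many variables of each group may be used:

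$$
v^*:=\max_{x\in\mathbb R^n,\,y\in\mathbb R^m}\left\{x^\top Ay:\ x^\top Bx\le1,\ y^\top Cy\le1,\ \|x\|_0\le s_1,\ \|y\|_0\le s_2\right\}.\tag{SCCA}
$$

Here $s_1\in[n]$, $s_2\in[m]$, and the covariance matrix $\begin{pmatrix}B&A\\A^\top&C\end{pmatrix}$ is positive semidefinite. Both $B$ and $C$ may be singular. We assume that neither is zero, since otherwise $A=0$ and every objective below vanishes.

The main result of Li, Dey, and Xie [9] is that SCCA has exact reformulations in this generality. The first is combinatorial (their Theorem 1). The second is an MISDP with explicit big-$M$ constants (their Theorem 2), and it underlies their exact algorithm.

One qualification is necessary. With the constants printed in [9], the MISDP theorem is false, because a square is dropped in their derivation. We give a counterexample, and we prove the theorem with constants smaller than those obtained by restoring the square. No hypothesis on $A$, $B$, $C$ is added.

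### 1.1 Main contributions

Theorems 1–4 below correspond to the theorems with the same numbers in [9].

(i) Section 2 expresses SCCA through pairs of subspaces and reads off the combinatorial reformulation.

(ii) Section 3 proves the MISDP reformulation, in the stronger form that it is exact for every fixed binary vector. The whole argument consists of Section 2.1, Proposition 1, and the two paragraphs that prove Theorem 2. It invokes no result beyond basic linear algebra. We then show that the constant cannot be lowered.

(iii) Section 4 derives the two low-rank theorems from the same representation.

### 1.2 Relevant literature

*The existing proof.* An exact algorithm for SCCA with positive definite $B,C$ was given in [14]. The only earlier proof of the MISDP reformulation known to us is that of [9], whose numbering and constants we quote from the arXiv version of January 2024. That proof forms the Lagrangian dual of the semidefinite relaxation of CCA, reduces it by the generalized Schur complement lemma, solves it in closed form, and constructs a matching primal solution from pseudoinverses. It then bounds an optimal solution by expanding it in an eigenbasis, extracting a nonsingular linear subsystem, and inverting it. A further elimination argument handles low ranks.

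We keep from [9] the idea of moving a solution along $\ker B$. The duality argument is replaced by a sum of copies of inequality (4), for which the optimal value need not be known. Both eliminations are replaced by Proposition 1. Exactness of the relaxation could also be derived from the rank bound for extreme points of semidefinite programs [12], which we do not need either.

*Sources of the ingredients.* The description of canonical correlations by angles between subspaces is classical [2], and singular covariance matrices were treated in [8]. As noted in [9], the closed form for factored covariance matrices appears in [3]. Every covariance matrix can be factored, so we claim no novelty for Section 2. Splitting a feasible matrix into sparse rank-one terms is how Bertsimas, Cory-Wright, and Pauphilet [1, Theorem 1] prove an MISDP formulation of sparse PCA; see [10] for related formulations. Sparse PCA has one quadratic constraint, and inequality (4) extends their argument to the two constraints of SCCA.

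Choosing a minimal support is the usual construction of basic solutions in linear programming. The norm bound in Proposition 1 also follows from known identities for the condition number $\bar\chi$, studied by Stewart [13], O'Leary [11], and Gonzaga and Lara [6]; see [4, Proposition 2.1]. Here it takes one application of the Cauchy–Schwarz inequality.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\operatorname{supp}x$ for the support of $x$, and $\|x\|_0=|\operatorname{supp}x|$. The cone of positive semidefinite matrices of order $n$ is $\mathcal S^n_+$. Subvectors and submatrices are written $x_S$ and $A_{S,T}$, while $U_S$ consists of the columns of $U$ indexed by $S$. The symbols $\dagger$ and $\sigma_{\max}$ denote the pseudoinverse and the largest singular value. An empty matrix has range $\{0\}$ and $\sigma_{\max}=0$.

## 2 The combinatorial reformulation of SCCA

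This section passes from the coefficient vectors $x,y$ to the linear combinations that they define. After this change, singular covariance matrices need no separate treatment.

### 2.1 A subspace representation of SCCA

Factor the covariance matrix as $(U\ V)^\top(U\ V)$, where $U$ has $n$ columns and $V$ has $m$ columns. For instance, $(U\ V)$ may be its square root. Then

$$
x^\top Ay=(Ux)^\top(Vy),\qquad x^\top Bx=\|Ux\|^2,\qquad y^\top Cy=\|Vy\|^2.\tag{1}
$$

For $S_1\subseteq[n]$ and $S_2\subseteq[m]$, define

$$
\rho(S_1,S_2):=\max\left\{u^\top w:\ u\in\operatorname{range}U_{S_1},\ w\in\operatorname{range}V_{S_2},\ \|u\|\le1,\ \|w\|\le1\right\}.\tag{2}
$$

This maximum is nonnegative, and it is attained by compactness. Substituting $u=Ux$ and $w=Vy$ in SCCA gives

$$
v^*=\max_{|S_1|\le s_1,\ |S_2|\le s_2}\rho(S_1,S_2).\tag{3}
$$

If $\operatorname{supp}x\subseteq S_1$ and $\operatorname{supp}y\subseteq S_2$, then scaling in (2) and the inequality $2ab\le a^2+b^2$ give

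$$
x^\top Ay\ \le\ \rho(S_1,S_2)\,\|Ux\|\,\|Vy\|\ \le\ \frac{\rho(S_1,S_2)}2\left(x^\top Bx+y^\top Cy\right).\tag{4}
$$

This includes the case $Ux=0$ or $Vy=0$, where the left side is zero by (1).

### 2.2 A closed form for fixed supports

The combinatorial reformulation amounts to evaluating $\rho$. It is not used in Section 3.

**Theorem 1.** *For all $S_1\subseteq[n]$ and $S_2\subseteq[m]$,*

$$
\rho(S_1,S_2)=\sigma_{\max}\left(\sqrt{(B_{S_1,S_1})^\dagger}\;A_{S_1,S_2}\,\sqrt{(C_{S_2,S_2})^\dagger}\right).\tag{5}
$$

*Hence $v^*$ is the maximum of the right side over $|S_1|\le s_1$ and $|S_2|\le s_2$.*

*Proof.* Let $P:=U_{S_1}\sqrt{(B_{S_1,S_1})^\dagger}$ and $R:=V_{S_2}\sqrt{(C_{S_2,S_2})^\dagger}$. Since $B_{S_1,S_1}=U_{S_1}^\top U_{S_1}$, the matrix $P$ is $U_{S_1}$ with each nonzero singular value replaced by $1$. So $P$ maps the unit ball onto the unit ball of $\operatorname{range}U_{S_1}$, and likewise for $R$ and $V_{S_2}$. Therefore

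$$
\rho(S_1,S_2)=\max_{\|g\|\le1,\ \|h\|\le1}(Pg)^\top(Rh)=\sigma_{\max}(P^\top R).
$$

This is (5), because $U_{S_1}^\top V_{S_2}=A_{S_1,S_2}$. The last assertion follows from (3). ∎

## 3 The mixed-integer semidefinite reformulation of SCCA

This section first bounds the coefficient vectors, then proves the MISDP reformulation, and finally examines the constants.

### 3.1 Sparse and bounded coefficient vectors

We use the same two parameters as [9]. Let $\lambda_+(B)$ be the smallest positive eigenvalue of $B$. Let the columns of $Q$ be an orthonormal basis of $\ker B$, and let $s_{\min}(B)\in(0,1]$ be the least positive number that is a singular value of some submatrix of $Q$. If $B$ is nonsingular, put $s_{\min}(B):=1$. Define

$$
\mu(B):=\frac1{\lambda_+(B)\,s_{\min}(B)^2},
$$

and define $\mu(C)$ in the same way.

**Proposition 1.** *Let $S\subseteq[n]$. Every $u\in\operatorname{range}U_S$ can be written as $u=Ux$ with*

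$$
\operatorname{supp}x\subseteq S,\qquad\|x\|_0\le\operatorname{rank}B,\qquad\|x\|^2\le\mu(B)\,\|u\|^2.
$$

*The same holds with $(V,C,m)$ in place of $(U,B,n)$.*

*Proof.* Write $s=s_{\min}(B)$. Among the solutions of $Ux=u$ supported in $S$, take one whose support $J$ is minimal. No nonzero vector of $\ker U=\ker B$ is supported in $J$, since subtracting a suitable multiple of it from $x$ would shrink $J$. Thus the columns of $U_J$ are independent, and $|J|\le\operatorname{rank}B$.

It also follows that the rows of $Q$ outside $J$ form a matrix of full column rank. So every $q\in\ker B$ satisfies $\|q_{[n]\setminus J}\|\ge s\|q\|$, that is, $\|q_J\|\le\sqrt{1-s^2}\,\|q\|$. Take $q$ to be the orthogonal projection of $x$ onto $\ker B$. By Cauchy–Schwarz,

$$
\|q\|^2=q^\top x=q_J^\top x_J\le\sqrt{1-s^2}\,\|q\|\,\|x\|.
$$

Hence $\|q\|^2\le(1-s^2)\|x\|^2$, and

$$
\|u\|^2=x^\top Bx\ \ge\ \lambda_+(B)\left(\|x\|^2-\|q\|^2\right)\ \ge\ \lambda_+(B)\,s^2\,\|x\|^2.\qquad∎
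$$

### 3.2 Exactness of the MISDP

Following [9], put

$$
\tilde A=\begin{pmatrix}0&A/2\\A^\top/2&0\end{pmatrix},\qquad
\tilde B=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad
\tilde C=\begin{pmatrix}0&0\\0&C\end{pmatrix}.
$$

A vector $z\in\{0,1\}^{n+m}$ encodes the sets $S_1=\{i\in[n]:z_i=1\}$ and $S_2=\{j\in[m]:z_{n+j}=1\}$. Let $\mathcal Z$ consist of those $z$ with $|S_1|\le s_1$ and $|S_2|\le s_2$. Given $M_1,M_2\ge0$, set $M_{ii}=M_1$ for $i\le n$ and $M_{ii}=M_2$ for $i>n$. The MISDP is $\max_{z\in\mathcal Z}f(z)$, where

$$
f(z):=\max_{X\in\mathcal S_+^{n+m}}\left\{\operatorname{tr}(\tilde AX):\ \operatorname{tr}(\tilde BX)\le1,\ \operatorname{tr}(\tilde CX)\le1,\ X_{ii}\le M_{ii}z_i\ \ \forall i\in[n+m]\right\}.\tag{6}
$$

**Theorem 2.** *Let $M_1\ge\mu(B)$ and $M_2\ge\mu(C)$. For every $z\in\mathcal Z$ we have $f(z)=\rho(S_1,S_2)$, and (6) has an optimal solution of rank at most one. Consequently, SCCA is equivalent to the MISDP:*

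$$
v^*=\max_{z\in\mathcal Z}f(z).\tag{7}
$$

*Proof.* Write $\rho=\rho(S_1,S_2)$. Let $X$ be feasible in (6), and decompose it as $X=\sum_k\binom{x_k}{y_k}\binom{x_k}{y_k}^{\top}$. Each $X_{ii}$ is the sum of the squares of the $i$th entries of these vectors, and it vanishes when $z_i=0$. So $\operatorname{supp}x_k\subseteq S_1$ and $\operatorname{supp}y_k\subseteq S_2$ for all $k$. Summing (4) over $k$ gives

$$
\operatorname{tr}(\tilde AX)=\sum_kx_k^\top Ay_k\le\frac\rho2\left(\operatorname{tr}(\tilde BX)+\operatorname{tr}(\tilde CX)\right)\le\rho.
$$

Conversely, let $(u,w)$ attain (2). Proposition 1 gives $x$ and $y$, supported in $S_1$ and $S_2$, with $Ux=u$, $Vy=w$, $\|x\|^2\le M_1$, and $\|y\|^2\le M_2$. By (1), the matrix $X=\binom xy\binom xy^{\top}$ is feasible in (6) and has value $u^\top w=\rho$. Thus $f(z)=\rho$, and (7) follows from (3). ∎

Optimal solutions correspond as well. A vector $z$ is optimal in (7) exactly when $(S_1,S_2)$ is optimal in (3), and the pair $(x,y)$ constructed in the proof then solves SCCA.

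### 3.3 The size of the constants

Proposition 2 and Theorem 2 of [9] use

$$
M_1=\frac1{\lambda_+(B)}+\frac1{\lambda_+(B)\,s_{\min}(B)},\tag{8}
$$

and similarly for $M_2$. In Appendix A.2 of [9], the squared norm of the inverse of a submatrix of $Q$ is bounded by $1/s_{\min}(B)$, whereas the definition gives only $1/s_{\min}(B)^2$. Restoring the square turns (8) into $1/\lambda_+(B)+\mu(B)$, which Theorem 2 covers.

Theorem 2 also covers (8) itself whenever $s_{\min}(B)\ge(\sqrt5-1)/2$, and in particular whenever $B$ is nonsingular. In general the correction cannot be avoided.

**Proposition 2.** *The following hold whatever the choice of $M_2\ge 0$.*

*(i) With $M_1$ given by (8), identity (7) fails on an instance with $n=3$ and $m=1$.*

*(ii) If $0\le c<1/2$, then identity (7) with $M_1=c\,\mu(B)$ fails on some instance.*

*(iii) If $0\le c<1$, then the identity $f(z)=\rho(S_1,S_2)$ with $M_1=c\,\mu(B)$ fails for some instance and some $z\in\mathcal Z$.*

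*Proof.* The instances are given in Appendix A.1. ∎

## 4 Consequences for low-rank SCCA

This section recovers the remaining two theorems of [9].

### 4.1 Special Case I: covariance matrices of low rank

The sparsity bound in Proposition 1 makes large cardinality limits redundant.

**Theorem 3.** *Let $r=\operatorname{rank}B$ and $\hat r=\operatorname{rank}C$.*

*(i) If $s_1\ge r$, the constraint $\|x\|_0\le s_1$ can be deleted without changing $v^*$. If $s_2\ge\hat r$, the same holds for $\|y\|_0\le s_2$. If both conditions hold, SCCA is equivalent to CCA.*

*(ii) Once column bases of $B$ and $C$ have been found, SCCA can be solved with at most $n^{r-1}m^{\hat r-1}$ evaluations of (5), each with $|S_1|\le r$ and $|S_2|\le\hat r$.*

*Proof.* The proof is in Appendix A.2. ∎

Part (ii) is the complexity bound of [9], with the unit of cost made explicit.

### 4.2 Special Case II: a cross-covariance matrix of rank one

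When $A=ab^\top$, the objective is $(a^\top x)(b^\top y)$. As observed in [9], $v^*$ is then the product of

$$
\max\{a^\top x:\ x^\top Bx\le1,\ \|x\|_0\le s_1\}\quad\text{and}\quad\max\{b^\top y:\ y^\top Cy\le1,\ \|y\|_0\le s_2\}.\tag{9}
$$

**Theorem 4.** *Each of the two problems in (9) is NP-hard.*

*Proof.* The reduction is in Appendix A.3. ∎

## Appendix A: Proofs

### A.1 Proof of Proposition 2

**Parts (i) and (ii).** Let $t\ge1$ and $s_1=s_2=1$, and take

$$
U=\begin{pmatrix}t&0&1\\0&t&1\end{pmatrix},\quad V=\begin{pmatrix}1\\1\end{pmatrix},\quad\text{so that}\quad
B=\begin{pmatrix}t^2&0&t\\0&t^2&t\\t&t&2\end{pmatrix},\quad A=\begin{pmatrix}t\\t\\2\end{pmatrix},\quad C=2.
$$

The third column of $U$ equals $V$, so $v^*=1$ by (3). The eigenvalues of $UU^\top$ are $t^2$ and $t^2+2$, and $\ker B$ is spanned by the unit vector $(1,1,-t)^\top/\sqrt{t^2+2}$. Hence

$$
\lambda_+(B)=t^2,\qquad s_{\min}(B)=\frac1{\sqrt{t^2+2}},\qquad\mu(B)=1+\frac2{t^2}.
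$$

Let $(z,X)$ be feasible for the MISDP. Then $X_{44}\le1/2$, and at most one of the first three rows of $X$ is nonzero. So, for some $i\in[3]$, the objective equals $A_iX_{i4}\le A_i\sqrt{X_{ii}/2}$. If $i\le2$, then $X_{ii}\le1/t^2$ and the objective is at most $1/\sqrt2$. If $i=3$, it is at most $\sqrt{2M_1}$. Therefore (7) fails whenever $M_1<1/2$.

For $t=4$, formula (8) gives $M_1=(1+\sqrt{18})/16<1/2$, which proves (i). If $c<1/2$, then $c\,\mu(B)<1/2$ for large $t$, which proves (ii).

**Part (iii).** Take $U=(1\ \ t)$ with $t\ge1$, $V=(1)$, $s_1=s_2=1$, and $z=(1,0,1)$. Then $\lambda_+(B)=1+t^2$ and $s_{\min}(B)=1/\sqrt{1+t^2}$, so $\mu(B)=1$. We have $\rho(\{1\},\{1\})=1$. However, every $X$ feasible in (6) has objective $X_{13}\le\sqrt{X_{11}X_{33}}\le\sqrt c<1$. ∎

### A.2 Proof of Theorem 3

**Part (i).** By (1), the objective and the quadratic constraints depend only on $Ux$ and $Vy$. Proposition 1 with $S=[n]$ replaces any $x$ by a vector with the same image $Ux$ and at most $r$ nonzero entries. The same applies to $y$ and $\hat r$.

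**Part (ii).** By (2), $\rho(S_1,S_2)$ does not decrease when $\operatorname{range}U_{S_1}$ grows. If $s_1\ge r$, a single set $S_1$ therefore suffices in (3), namely the index set of a column basis of $B$. It also indexes a column basis of $U$, because $\ker B=\ker U$. If $s_1<r$, the $\binom n{s_1}\le n^{r-1}$ sets of size $s_1$ suffice. In the same way, at most $m^{\hat r-1}$ sets $S_2$ are needed. ∎

### A.3 Proof of Theorem 4

By symmetry, it suffices to treat the first problem. We reduce from Exact Cover by 3-Sets, which is NP-complete [5]: given $n\ge k$ three-element subsets of $[3k]$, decide whether $k$ of them cover $[3k]$.

Let $U$ be the $3k\times n$ incidence matrix, let $V$ be the all-ones vector $\mathbf 1$, and put $s_1=k$ and $m=s_2=1$. Then $A=ab^\top$ with $a=U^\top\mathbf 1$ and $b=1$. The first problem in (9) maximizes $\mathbf 1^\top Ux$ subject to $\|Ux\|\le1$ and $\|x\|_0\le k$. Its maximum is attained, as in Section 2.1. By Cauchy–Schwarz, it equals $\sqrt{3k}$ if and only if $\mathbf 1$ is a linear combination of at most $k$ columns of $U$.

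If such a combination exists, the corresponding sets cover $[3k]$. Conversely, $k$ three-element sets that cover $[3k]$ are disjoint, so their columns sum to $\mathbf 1$. ∎
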